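# Optimal decay rates of retarded diagonal systems with a non-diagonal delay operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the state-delayed system $\dot z(t)=Az(t)+A_1z(t-\tau)+Bu(t)$, where $A$ is diagonal with simple real eigenvalues $\lambda_k\sim-c_Ak^\alpha$, $c_A>0$, $\alpha>1$, and the bounded operator $A_1$ need not commute with $A$. We determine, as $\tau\to0$, the best decay rate that a choice of $A_1$ can produce. Over all bounded operators it is asymptotic to $\frac{1}{\alpha(\alpha-1)\tau}\log\frac1\tau$, and further delays $2\tau,3\tau,\dots$ do not improve this leading term. Over operators of any fixed positive rank it is asymptotic to $r_\alpha/\tau$, where $r_\alpha$ is the largest $r$ for which $e^{r|t|}|t|^{-1/\alpha}$ is positive definite on $(-1,1)$. We also find the coefficient of the logarithm when the rank grows like a power of $1/\tau$.

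**2020 Subject Classification:** 34K30, 34K35, 47D06, 93C23, 93D15

## 1 Introduction

A delayed term may belong to a physical model, or it may come from a controller acting on an outdated measurement. In both cases one wants to know how much damping it can supply. We consider this question for
$$\dot z(t)=Az(t)+A_1z(t-\tau)+Bu(t)\tag{1}$$
on $X=l^2$, where $A$ is diagonal with eigenvalues $\lambda_k$, $A_1\in\mathcal L(X)$, and the input $u$ is scalar.

Kapica, Partington and Zawiski [7] gave a sufficient condition for infinite-time admissibility of $B$ when $A_1$ is also diagonal. It requires every scalar component to be stable, which confines the eigenvalues to $\operatorname{Re}\lambda_k<1/\tau$ (see [8]). Thus a diagonal delay operator lowers the spectral bound by at most $1/\tau$. We ask what replaces this barrier when $A_1$ may couple the modes, as a feedback $A_1=BK$ does.

Let $R_m(\tau)$ be the supremum of the decay rates obtainable with $\operatorname{rank}A_1\le m$, with no restriction on $\|A_1\|$. Suppose that
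$$\lambda_1>\lambda_2>\cdots,\qquad \lambda_k\sim-c_Ak^\alpha,\qquad c_A>0,\quad\alpha>1.\tag{2}$$
We prove that there are three regimes as $\tau\to0$.

| Rank $m$ | $\tau R_m(\tau)$ |
|---|---|
| $1\le m=o(\tau^{-1/\alpha})$ | $r_\alpha+o(1)$ |
| $m\asymp\tau^{-\mu}$, $\frac1\alpha<\mu<\frac1{\alpha-1}$ | $\big(\mu-\frac1\alpha+o(1)\big)\log\frac1\tau$ |
| $m\ge\tau^{-1/(\alpha-1)}$, including $m=\infty$ | $\big(\frac1{\alpha(\alpha-1)}+o(1)\big)\log\frac1\tau$ |

The number $R_m(\tau)$ is also a threshold for infinite-time admissibility (Proposition 4). For self-adjoint $n\times n$ matrices $A$, the barrier $1/\tau$ becomes $(1+o(1))(\log n)/\tau$.

Earlier work on the limits of delayed static feedback is mostly finite-dimensional. Michiels and Roose [13] studied them numerically, and Balogh, Boussaada, Insperger and Niculescu [1] obtained stabilizability conditions for single-input plants with real poles. For parabolic equations, Kunisch and Rodrigues [10, Section 3] derive a delay threshold in examples based on the scalar equation. Feedback with memory can compensate an input delay [3, 14]. A state delay with a scalar coefficient does not obstruct rapid stabilization by undelayed feedback [12]. These results do not determine the rates above.

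Our upper bound for finite rank rests on a Hermite–Biehler type inequality. The bound for arbitrary rank combines a weighted form of Bode's integral (compare [5]) with a Landau-type estimate for a Fredholm determinant in two variables. That estimate draws on the potential-theoretic approach to Picard's theorem of Eremenko and Sodin [4] and Lewis [11]. Our constructions start from the device, familiar in strong stabilization [17], of producing a zero-free function by interpolating its logarithm.

Section 2 fixes the setting. Section 3 gives the obstructions, a construction and the main theorems. Section 4 contains examples, and two technical lemmas are proved in the Appendix.

## 2 Preliminaries

We write $\mathbb C_\pm$ for the open right and left half-planes, $c,C$ for positive constants, and $\hat g(s)=\int_{\mathbb R}e^{-st}g(t)\,dt$. Functions on $[0,\infty)$ are extended by zero.

Let $W$ be the algebra of functions $\hat g$ on $i\mathbb R$ with $g\in L^1(\mathbb R)$, normed by $\|g\|_1$. Let $W_+$ and $W_-$ correspond to $g$ supported in $[0,\infty)$ and $(-\infty,0]$. The projections $\Pi_\pm:W\to W_\pm$ are contractions. Elements of $W_\pm$ extend analytically to $\mathbb C_\pm$ and vanish at infinity there.

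**Theorem 1 (Paley–Wiener).** *Suppose that $e^{-xt}g\in L^1(0,\infty)$ for some $x$, and that $\hat g(s)=O(e^{-\operatorname{Re}s})$ in a right half-plane. Then $g=0$ a.e. on $(0,1)$.*

For a real, even, locally integrable $k$ put
$$\mathcal Q(k,h)=\iint k(t-t')h(t)h(t')\,dt\,dt'.$$
We call $k$ *positive definite on* $(-T,T)$ if $\mathcal Q(k,h)\ge0$ for all real $h\in C_c^\infty(0,T)$.

**Theorem 2 (Krein [9]).** *A continuous function that is positive definite on $(-T,T)$ agrees there with the Fourier transform of a finite positive measure on $\mathbb R$.*

### 2.1 The delayed equation setting

Throughout, $X$ is $l^2$ or $\mathbb C^n$, and $A$ is diagonal with real non-increasing eigenvalues satisfying $\sum(1+|\lambda_k|)^{-1}<\infty$. The space $X_{-1}$ consists of the sequences $b$ with $\sum|b_k|^2/(1+\lambda_k^2)<\infty$. We also allow several delays:
$$\dot z(t)=Az(t)+\sum_{j=1}^JA_jz(t-j\tau),\qquad A_j\in\mathcal L(X).\tag{3}$$

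Put $H(w)=\sum_jw^jA_j$. A number $s$ is a *characteristic root* if $s-A-H(e^{-s\tau})$ is not injective. The system is *stable* if it has no root in $\overline{\mathbb C_+}$. The delay semigroup on $X\times L^2(-J\tau,0;X)$ is eventually compact, so its growth bound is the supremum of the real parts of the roots [2]. We define roots and stability in the same way when $A_1=bK$, with $b\in X_{-1}$ and $K$ a bounded functional on $X$.

The substitution $s\mapsto\tau s+r$ shows that all roots satisfy $\operatorname{Re}s<-r/\tau$ exactly when the *normalized system* is stable. This system has delay $1$, delay operators $\tau e^{jr}A_j$ and eigenvalues
$$\ell_k=\tau\lambda_k+r.\tag{4}$$
Whenever the delay is $1$ we denote the eigenvalues by $\ell_k$ and put $Z(t)=\sum_ke^{\ell_k|t|}$. This function is locally integrable.

For delay $1$ and $\rho>\ell_1$ define
$$F(s,w)=\det\big(I+(\rho-A)^{-1}(s-\rho-H(w))\big),\qquad P(s)=F(s,0)=\prod_k\frac{s-\ell_k}{\rho-\ell_k},$$
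$$D(s,w)=F(s,w)/P(s)=\det\big(I-(s-A)^{-1}H(w)\big).$$
We use the following standard properties of Fredholm determinants [15, Chapter 3].

- $F$ is entire, and the characteristic roots are the zeros of $F(s,e^{-s})$.
- $|F(s,w)|\le\prod_k\big(1+(|s-\rho|+\|H(w)\|)/(\rho-\ell_k)\big)$.
- $D(s,w)-1=o(1)\,|w|$ as $s\to\infty$ in $\overline{\mathbb C_+}$, uniformly for $|w|\le1$.
- For each $w$, $F(\cdot,w)$ is a non-zero constant times a product of genus zero (Lidskii's theorem).

### 2.2 The decay rate problem

**Definition 3.** For $m\in\{1,2,\dots,\infty\}$, $R_m(\tau)$ is the supremum of those $R$ for which some $A_1\in\mathcal L(X)$ of rank at most $m$ places all roots of (1) in $\operatorname{Re}s<-R$.

Equivalently, it is the supremum of the $R$ for which $A+R$ can be stabilized by such an $A_1$.

Let $\Phi_t$ map $u\in L^2(0,\infty)$ to the state $(z(t),z(t+\cdot))$ of (1) with zero initial data. Then $B\in X_{-1}$ is *infinite-time admissible* if $\sup_t\|\Phi_t\|<\infty$. The next statement, applied to $A+R$, identifies $R_m(\tau)$ as an admissibility threshold.

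**Proposition 4.** *System (1) is stable if and only if every $B$ that is finite-time admissible for $A$ is infinite-time admissible for (1).*

*Proof.* With zero initial data the delayed term vanishes on $[0,\tau]$, so such a $B$ is finite-time admissible for (1). Exponential stability then gives infinite-time admissibility [16, Chapter 4].

Conversely, let $s\in\overline{\mathbb C_+}$ be a root. By the Fredholm alternative there is $y\ne0$ with $(\bar s-A-e^{-\bar s\tau}A_1^*)y=0$. The adjoint generator acts by $(y,g)\mapsto(Ay+g(0),-g')$ on pairs with $g(-\tau)=A_1^*y$ [7, Section 3]. Hence $Y=(y,e^{-\bar s(\cdot+\tau)}A_1^*y)$ is an eigenvector of it. For $B=y$ we get
$$\langle\Phi_tu,Y\rangle=\|y\|^2\int_0^te^{s(t-t')}u(t')\,dt',$$
so $\|\Phi_t\|\to\infty$. ∎

**Definition 5.** For $\alpha>1$, $r_\alpha$ is the supremum of those $r$ for which $e^{r|t|}|t|^{-1/\alpha}$ is positive definite on $(-1,1)$.

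For $r=1/\alpha$ this function is positive, convex and decreasing on $(0,1]$. It is therefore a positive constant plus a mixture of tent functions, and so $r_\alpha\ge1/\alpha$.

For $0<\delta<1/4$ take a non-zero $h_0\ge0$ in $C_c^\infty(0,\delta)$ and put
$$h_\delta(t)=h_0(t)-h_0(1-t).\tag{5}$$
The product $h_\delta(t)h_\delta(t')$ is positive only where $|t-t'|<\delta$, and negative only where $|t-t'|>1-2\delta$. Testing with $h_\delta$ shows that $r_\alpha<\infty$. By continuity in $r$, the supremum is attained.

## 3 Retarded systems with a non-diagonal delay operator

In Subsections 3.1 and 3.2 the delay is $1$.

### 3.1 Obstructions to stability

**Proposition 6.** *Suppose that (1) is stable and $\operatorname{rank}A_1\le m<\infty$. Then*
$$\mathcal Q(Z,h)+m\|h\|_2^2\ge0\qquad\text{for all real }h\in C_c^\infty(0,1).\tag{6}$$
*This also holds, with $m=1$, for $A_1=bK$ where $b\in X_{-1}$ has no zero coordinate.*

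*Proof.* First let $X=\mathbb C^n$. Then
$$f(s)=\det(s-A-e^{-s}A_1)=\sum_{j=0}^mp_j(s)e^{-js},$$
where $p_0=\prod(s-\ell_k)$ and $\deg p_j<n$ for $j\ge1$. By stability, $e^{-ms}\overline{f(-\bar s)}/f(s)$ is bounded and analytic on $\overline{\mathbb C_+}$. It is unimodular on $i\mathbb R$, hence bounded by $1$. Taking the normal derivative of its modulus gives
$$\operatorname{Re}(f'/f)(i\omega)\ge-m/2.$$

Since $f'/f\in H^2(\mathbb C_+)$, we have $f'/f=\hat v$ with $v\in L^2(0,\infty)$. In a right half-plane $f'/f-p_0'/p_0=O(e^{-\operatorname{Re}s})$, so $v=Z$ on $(0,1)$ by Theorem 1. Parseval's identity now yields
$$\mathcal Q(Z,h)=\frac1\pi\int|\hat h(i\omega)|^2\operatorname{Re}\frac{f'}{f}(i\omega)\,d\omega\ge-m\|h\|_2^2.$$

For $X=l^2$, factor $A_1$ through $\mathbb C^m$. The roots in $\overline{\mathbb C_+}$ are the zeros there of
$$\prod_{\ell_k\ge-1}\frac{s-\ell_k}{s+2}\cdot\det\Big(I_m-e^{-s}\sum_k\frac{G_k}{s-\ell_k}\Big),$$
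where the $G_k$ are matrices of rank at most one and $\sum\|G_k\|/(1+|\ell_k|)<\infty$. This function tends to $1$ at infinity, so it is bounded away from zero on $\overline{\mathbb C_+}$. Truncating the sum at $k=n$ gives functions that converge to it uniformly there; near the points $\ell_k$ this follows from the maximum principle. Hence the compression of the system to the first $n$ coordinates is stable for large $n$. Apply (6) to it and let $n\to\infty$. ∎

Inequality (6) gives no information when $m=\infty$. In that case we use the periodicity of $e^{-s}$ instead. Assume that, for some $0<p<1$,
$$\rho\ge2,\qquad \ell_1\le\rho/2,\qquad\sum_k\Big(\frac{\rho}{\rho-\ell_k}\Big)^p\le\rho.\tag{7}$$
The number $\rho$ plays the role of an effective dimension.

**Lemma 7.** *Assume (7), let $0<\eta<1$, and suppose that (3) is stable. For each $x\in[1,2]$ there are $2\pi$-periodic, locally integrable functions $g$ and $E\ge0$, with mean values at most $C\rho^{1+\eta}$, such that*
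$$\log|F(x+i\omega,e^{-x-i\omega})|\le g(\omega)+(1+|\omega|)E(\omega)\qquad(\omega\in\mathbb R).$$
*The constant $C$ depends only on $p$ and $\eta$.*

The proof is in the Appendix. The essential feature is that $C$ is independent of $J$ and of the operators $A_j$.

**Theorem 8.** *Assume (7) and let $0<\eta<1$. If (3) is stable for some $J$ and some bounded $A_1,\dots,A_J$, then*
$$\sum_{\ell_k\ge3}\ell_k^{-4}e^{\ell_k}\le C_{p,\eta}\,\rho^{1+\eta}.$$

*Proof.* Choose $x\in[1,2]$ that is not an eigenvalue, and put $\phi(\omega)=\omega^{-4}\sin^6(\omega/6)$. In $\mathbb C_+$ the function $d(s)=D(s,e^{-s})$ has no zeros, and its poles are the positive $\ell_k$, with multiplicity. On the half-plane $\operatorname{Re}s>x$ slit along $[x,\ell_1]$ it has a logarithm that is $O(e^{-\operatorname{Re}s})$ at infinity. Thus $\phi(-i(s-x))\log d(s)=O(|s|^{-4})$.

At a point $y$ of the slit, the upper value of $\log d$ minus the lower value is $-2\pi i\,\#\{k:\ell_k>y\}$. Cauchy's theorem gives
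$$\int\phi(\omega)\log|d(x+i\omega)|\,d\omega=2\pi\sum_{\ell_k>x}\int_0^{\ell_k-x}\frac{\sinh^6(y/6)}{y^4}\,dy\ \ge\ c\sum_{\ell_k\ge3}\frac{e^{\ell_k}}{\ell_k^4}.\tag{8}$$

We bound the left side using $d=F/P$. The Fourier transform of $\phi$ vanishes at the non-zero integers, so the $2\pi$-periodization of $\phi$ is constant. The periodization of $(1+|\omega|)\phi$ is bounded. Since $\phi\ge0$ on $\mathbb R$, Lemma 7 bounds the contribution of $\log|F|$ by $C\rho^{1+\eta}$.

Finally, for $s=x+i\omega$,
$$-\log|P(s)|\le\sum_k\log\big(1+\rho/|s-\ell_k|\big).$$
By (7), the terms with $\ell_k\le-\rho$ sum to at most $2\rho$. There are at most $2\rho$ other terms, each bounded by $\log(1+\rho/|\omega|)$. So $P$ contributes at most $C\rho\log\rho$ to (8). ∎

### 3.2 Construction of stabilizing operators

For a given $n$ put
$$P_n(s)=\prod_{k\le n}(s-\ell_k),\qquad U_0(s)=\frac{P_n(s)}{(s+2)^n},\qquad Z_n(t)=\sum_{k\le n}e^{\ell_kt}.$$
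Let $\mathcal S_+$ be the space of restrictions of Schwartz functions to $[0,\infty)$.

**Lemma 9.** *Let $v\in\mathcal S_+$ equal $Z_n$ on $[0,1]$. Put $g(t)=(ne^{-2t}-v(t))/t$ for $t>0$, and $U=\exp\hat g$. Then $U^{\pm1}\in1+W_+$ and $U-U_0\in e^{-s}W_+$. Moreover, $f_0=(s+2)^nU$ satisfies $f_0'/f_0=\hat v$.*

*Proof.* Since $v(0)=n$, the function $g$ is integrable, which gives the first assertion. The last follows by differentiation. For large $\operatorname{Re}s$, $\log U_0$ is the Laplace transform of $(ne^{-2t}-Z_n(t))/t$, which equals $g$ on $(0,1)$. Hence $U-U_0=O(e^{-\operatorname{Re}s})$, and Theorem 1 applies. ∎

The next result nearly reverses both obstructions. One group of stable modes is used to imitate fractional delays, and a second group serves as a delay line.

**Proposition 10.** *For each $0<\delta<1$ there is $c_\delta>0$ with the following property. Let the $\ell_k$ be distinct and tend to $-\infty$. Let $a\ge2$, let $J\ge1$ be an integer, and let $I$ be a finite set of indices with $\ell_k\le-a$ for $k\in I$ and $\sum_{k\in I}|\ell_k|^{-1}\ge4$. Suppose that*
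$$M:=\sum_{\ell_k\ge-1}e^{(1+\delta)\ell_k}\le c_\delta\min\{J,a^{1-\delta}\}.\tag{9}$$
*Then some $A_1$ of rank at most $J$ makes (1) stable. It involves only the coordinates with $\ell_k\ge-1$, those in $I$, and $J-1$ others.*

*Proof.* Let $n$ be the number of $\ell_k\ge-1$. We may assume that $n\ge1$, so that $1\le n\le e^2M$. Put $\gamma=1-\delta$. Constants depend only on $\delta$. We use Gevrey cut-offs and partitions of unity, whose $q$-th derivatives are bounded by $C^{q+1}q!^{1/\gamma}$ [6, Sections 1.3–1.4].

**1. A zero-free target.** Take a Gevrey cut-off $\chi$ on $[0,\infty)$ equal to $1$ on $[0,1]$ and to $0$ beyond $1+\delta/2$. Apply Lemma 9 with $v=\chi Z_n$. Then $\int e^t|g(t)|\,dt\le CM$, so
$$e^{-CM}\le|U(s)|\le e^{CM}\qquad(\operatorname{Re}s\ge-1).\tag{10}$$
Also $|U_0|\le\prod_{k\le n}(3+\ell_k)\le e^{CM}$ there.

With $\psi=-\chi'$, the logarithmic derivative of $U/U_0$ is $-\sum_{k\le n}\hat\psi(s-\ell_k)/(s-\ell_k)$. For non-real $s$ with $\operatorname{Re}s\ge-1$ it follows that
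$$\frac{U(s)}{U_0(s)}=\exp\sum_{k\le n}\int_0^\infty\frac{\hat\psi(s+y-\ell_k)}{s+y-\ell_k}\,dy.$$
Repeated integration by parts gives
$$|\hat\psi(\zeta)|\le Ce^{-c|\zeta|^\gamma}\max\{e^{-\operatorname{Re}\zeta},e^{-(1+\delta/2)\operatorname{Re}\zeta}\}.$$
So the exponent is at most $CMe^{-c|\operatorname{Im}s|^\gamma}$ in modulus when $|\operatorname{Im}s|\ge1$. Consequently
$$|U(s)-U_0(s)|\le e^{CM-c|\operatorname{Im}s|^\gamma}\qquad(\operatorname{Re}s\ge-1).$$

**2. Splitting in time.** Write $U-U_0=\hat\kappa$, with $\kappa$ supported in $[1,\infty)$. Inversion on the line $\operatorname{Re}s=-1$ gives $|\kappa^{(q)}(t)|\le e^{CM-t}C^qq!^{1/\gamma}$ on $\mathbb R$. A Gevrey partition of unity then yields $\kappa(t)=\sum_{j\ge1}\kappa_j(t-j)$, where each $\kappa_j$ is supported in $[0,2]$ and
$$|\hat\kappa_j(\zeta)|\le e^{CM-j-c|\zeta|^\gamma}\max\{1,e^{-2\operatorname{Re}\zeta}\}\qquad(\zeta\in\mathbb C).\tag{11}$$

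**3. Rational approximation.** Put $a_k=-\ell_k$ and $\beta(s)=\prod_{k\in I}(a_k-s)/(a_k+s)$. For $\operatorname{Re}s\ge0$ and $|s|\le a$,
$$|\beta(s)|^2=\prod_{k\in I}\Big(1-\frac{4a_k\operatorname{Re}s}{|a_k+s|^2}\Big)\le e^{-4\operatorname{Re}s}.\tag{12}$$
The function
$$C_j(s)=\beta(s)\sum_{k\in I}\frac{\hat\kappa_j(a_k)}{\beta'(a_k)(s-a_k)}$$
is rational and strictly proper. Its poles are simple and lie among the $\ell_k$, $k\in I$. For $\operatorname{Re}s\ge0$ the residue theorem gives
$$\hat\kappa_j(s)-C_j(s)=\frac{\beta(s)}{2\pi i}\int_{-1-i\infty}^{-1+i\infty}\frac{\hat\kappa_j(\zeta)\beta(-\zeta)}{s-\zeta}\,d\zeta.$$
Replace the part of the line inside $|\zeta|<a$ by the arc of $|\zeta|=a$ to its left. By (11) and (12), $|\hat\kappa_j-C_j|\le e^{CM-j-ca^\gamma}$ on $\overline{\mathbb C_+}$. Hence, on that half-plane,
$$\Big|U_0+\sum_{j=1}^Je^{-js}C_j-U\Big|\le e^{CM}\big(e^{-J}+e^{-ca^\gamma}\big)\le\tfrac12|U|,\tag{13}$$
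by (9) and (10), provided that $c_\delta$ is small.

**4. Realization with one delay.** Let $A_0$ be the part of $A$ on the coordinates $\{1,\dots,n\}\cup I$, and let $b=(1,\dots,1)^{\mathsf T}$. Partial fractions give functionals $K_j$ with $K_j(s-A_0)^{-1}b=-C_j/U_0$. Choose $J-1$ further coordinates $y_i$, with eigenvalues $-d_i$, and put $y_J=0$. Define $A_1$ through the equations
$$\begin{aligned}\dot x(t)&=A_0x(t)+b\,(K_1x+y_1)(t-1),\\ \dot y_i(t)&=-d_iy_i(t)+d_i\,(K_{i+1}x+y_{i+1})(t-1),\qquad1\le i<J.\end{aligned}$$
Its rank is at most $J$, and the unused coordinates are stable. The characteristic determinant of this system is a polynomial with zeros in $\mathbb C_-$, multiplied by
$$U_0(s)+\sum_{j=1}^Je^{-js}C_j(s)\prod_{i<j}\frac{d_i}{s+d_i}.$$
Each $C_j$ vanishes at infinity. Therefore this function converges to $U_0+\sum_j e^{-js}C_j$ uniformly on $\overline{\mathbb C_+}$ as $\min d_i\to\infty$. By (10) and (13) it has no zero there once the $d_i$ are large. ∎

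### 3.3 The optimal decay rates

We now assume (2) and return to a general delay. Put $\theta=1/\alpha$ and $N=(c_A\tau)^{-\theta}$. As $\tau\to0$,
$$\frac{\#\{k:-\tau\lambda_k\le y\}}N\to y^\theta,\qquad \frac1N\sum_ke^{t\tau\lambda_k}\to\Gamma(1+\theta)t^{-\theta}\qquad(y,t>0).\tag{14}$$
Since $\lambda_k\le C-ck^\alpha$, the second expression is at most $Ct^{-\theta}$ for $t\le2$ and $\tau\le1$.

**Theorem 11.** *Assume (2). Let $m=m(\tau)\in\{1,2,\dots,\infty\}$ satisfy $\log m/\log(1/\tau)\to\mu\in[0,\infty]$ as $\tau\to0$. Then*
$$\lim_{\tau\to0}\frac{\tau R_m(\tau)}{\log(1/\tau)}=\max\Big\{0,\ \min\Big\{\mu,\frac1{\alpha-1}\Big\}-\frac1\alpha\Big\}.$$
*In particular,*
$$R_\infty(\tau)\sim\frac{1}{\alpha(\alpha-1)}\,\frac{\log(1/\tau)}\tau.$$
*The last formula also holds for the best rate over all systems (3), with $J$ and the bounded operators $A_j$ unrestricted.*

*Proof.* Fix $\xi>0$ and normalize as in (4), with $r=\xi\log(1/\tau)$.

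**1.** Suppose that the normalized system can be stabilized by operators as in (3) along a sequence $\tau\to0$. Choose $p\in(\theta,1)$ and $\rho=C_1\tau^{-1/(\alpha-1)}$. For small $\tau$ we have $\rho-\ell_k\ge\rho/2+c\tau k^\alpha$, so the sum in (7) is at most $C(\rho/\tau)^\theta$. Thus (7) holds if $C_1$ is large.

At least $cN$ of the $\ell_k$ lie in $[r-1,r+1]$. Theorem 8 gives $Ne^rr^{-4}\le C_\eta\rho^{1+\eta}$ for every $\eta\in(0,1)$. Hence $\xi\le\frac1{\alpha-1}-\theta$.

**2.** Suppose that it can be stabilized with one delay and finite rank $m$. Apply (6) to the function (5) and use (14):
$$c_\delta Ne^{(1-2\delta)r}\le C_\delta\big(Ne^{\delta r}+m\big).$$
The first term on the right is negligible compared with the left side. Letting $\tau\to0$ and then $\delta\to0$ gives $\xi\le\mu-\theta$.

**3.** Conversely, let $\xi<\min\{\mu,\frac1{\alpha-1}\}-\theta$. Put $k_0=\lceil c_0\tau^{-1/(\alpha-1)}\rceil$. For small $\tau$ and $k\ge k_0$ we have $-\ell_k\asymp\tau k^\alpha$. Thus
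$$\sum_{k\ge k_0}|\ell_k|^{-1}\ge ck_0^{1-\alpha}/\tau>4$$
if $c_0$ is small. This supplies a set $I$ for Proposition 10, with $a=-\ell_{k_0}\asymp\tau^{-1/(\alpha-1)}$. Take $J=\min\{m,\lceil a\rceil\}$. Since $M\le C\tau^{-\theta-(1+\delta)\xi}$, condition (9) holds when first $\delta$ and then $\tau$ are small. So the normalized system can be stabilized.

Finally, $A_1=0$ gives $R_m(\tau)\ge-\lambda_1$. This is the required lower bound when the asserted limit is zero. ∎

For small rank, the condition in Proposition 6 is asymptotically sufficient as well as necessary. To show this we need an extension lemma, which is proved in the Appendix. Put
$$k_\Lambda(t)=\int_0^\Lambda e^{(r-y)t}\,d(y^\theta).$$

**Lemma 12.** *Let $0<r<r_\alpha$. There are $\Lambda>r+1$ and $v\in\mathcal S_+$ such that $v=k_\Lambda$ on $[0,1]$ and*
$$\inf_{\omega\in\mathbb R}\,(1+\omega^2)\operatorname{Re}\hat v(i\omega)>0.$$

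**Theorem 13.** *Assume (2). If $1\le m(\tau)=o(\tau^{-1/\alpha})$, then*
$$\lim_{\tau\to0}\tau R_m(\tau)=r_\alpha.$$
*The same limit is obtained if, in Definition 3, $A_1$ ranges over the feedbacks $bK$, where $b\in X_{-1}$ is fixed and has no zero coordinate.*

*Proof.* **1. Upper bound.** Suppose that, for a fixed $r$, the normalized system can be stabilized along a sequence $\tau\to0$. Divide (6) by $N$ and pass to the limit using (14). Then $e^{r|t|}|t|^{-\theta}$ is positive definite on $(-1,1)$, so $r\le r_\alpha$.

**2. A target with increasing phase.** Let $0<r<r_\alpha$, and take $\Lambda$ and $v$ from Lemma 12. Let $n$ be the number of $\ell_k\ge r-\Lambda$. By (14), $Z_n/N\to k_\Lambda$ locally uniformly with all derivatives. Fix $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[0,1]$. Then
$$v_\tau=v+\chi\,(Z_n/N-k_\Lambda)\to v\quad\text{in }\mathcal S_+.$$
Apply Lemma 9 to $Nv_\tau$, and put
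$$f_0^*(s)=(s-2)^n\,\overline{U(-\bar s)},\qquad\Theta=f_0^*/f_0.$$
On $i\mathbb R$ the function $\Theta$ is unimodular and belongs to $1+W$.

Identify the compactified axis with a circle through $\omega=\tan(\vartheta/2)$. Then
$$\partial_\vartheta\Theta=-iNq_\tau\Theta,\qquad q_\tau=(1+\omega^2)\operatorname{Re}\hat v_\tau(i\omega)=\operatorname{Re}\widehat{(v_\tau-v_\tau'')}(i\omega)-v_\tau'(0),$$
with derivatives taken on $[0,\infty)$. Integration by parts shows that the Laplace transform maps $\mathcal S_+$ continuously into the smooth functions on this circle. Hence $q_\tau$ converges in $C^\infty$ to a strictly positive function.

Five integrations by parts now give
$$c_j:=\frac1{2\pi}\int_{-\pi}^{\pi}\Theta e^{-ij\vartheta}\,d\vartheta=O\big((N+j)^{-5}\big),\qquad j\ge1.$$
For any $C^1$ function $\varphi$ on the circle we have $\|\varphi-\varphi(\infty)\|_W\le C\|\varphi\|_{C^1}$, because the Sobolev space $H^1(\mathbb R)$ embeds in $W$. Also $e^{i\vartheta}=(1+s)/(1-s)\in-1+W_-$ and $e^{-i\vartheta}\in-1+W_+$. Therefore
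$$\|\Theta-1\|_W\le CN,\qquad\|\Pi_-(\Theta-1)\|_W\le C\sum_{j\ge1}j|c_j|\le CN^{-3}.\tag{15}$$

**3. A Wiener–Hopf equation.** We seek a small $h\in W_+$ with
$$\Pi_+\big(\bar\Theta h+e^s(\bar\Theta-1)\big)=0.\tag{16}$$
Conjugation interchanges $W_+$ and $W_-$, and $e^sW_-\subset W_-$. Thus (15) gives $\|\Pi_+(e^s(\bar\Theta-1))\|_W\le CN^{-3}$.

Put $\Theta_+=1+\Pi_+(\Theta-1)$. By (15), $\|\bar\Theta\Theta_+-1\|_W\le CN^{-2}$. So for small $\tau$ the operator $y\mapsto\Pi_+(\bar\Theta\Theta_+y)$ on $W_+$ has an inverse of norm at most $2$. Hence (16) has a solution $h=\Theta_+y$ with $\|h\|_W\le CN^{-2}<1$.

**4. The feedback.** On $\overline{\mathbb C_+}$ define $Q=e^s(f_0-P_n)+f_0h$. By Lemma 9, $Q/(s+2)^n\in W_+$. On the axis,
$$\frac{Q}{f_0^*}=\bar\Theta h+e^s(\bar\Theta-1)-e^s\Big(\frac{P_n}{f_0^*}-1\Big).$$
This belongs to $W_-$, by (16) and because $P_n/f_0^*\in1+W_-$. By Morera's theorem $Q$ extends to an entire function that is $o(|s|^n)$. It is therefore a polynomial of degree less than $n$.

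Choose $K$, supported on the first $n$ coordinates, so that $\sum_{k\le n}K_kb_k/(s-\ell_k)=-Q/P_n$. The roots of the normalized system with $A_1=bK$ are the numbers $\ell_k<-1$, $k>n$, together with the zeros of
$$P_n+e^{-s}Q=f_0\,(1+e^{-s}h).$$
None of these lies in $\overline{\mathbb C_+}$. This proves the lower bound for the feedbacks $bK$. Taking $b\in X$ proves it for $R_1$, and hence for $R_m$. ∎

## 4 Examples

### 4.1 The heat equation

For a rod of length $\pi$ with zero temperature at both ends, the motivating example of [7], we have $\lambda_k=-k^2$. A diagonal delay operator gives a decay rate of at most $1+1/\tau$. Theorems 11 and 13 give
$$R_1(\tau)\sim\frac{r_2}{\tau},\qquad R_\infty(\tau)\sim\frac1{2\tau}\log\frac1\tau.$$
The first formula also describes the best root location under a boundary feedback $w(\pi,t)=Kw(\cdot,t-\tau)$, for which $|b_k|=\sqrt{2/\pi}\,k$.

One may instead fix the delay and lengthen the rod. The Dirichlet problem
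$$w_t=w_{xx}+rw+A_1w(t-1),\qquad0<x<L,$$
is the normalized system with $\tau=(\pi/L)^2$. As $L\to\infty$, the supremum of the reaction coefficients $r$ that can be stabilized is

- $r_2+o(1)$, when the permitted rank is at least $1$ and is $o(L)$;
- $(\nu-1+o(1))\log L$, when it is $L^\nu$ with $1<\nu\le2$;
- $(1+o(1))\log L$, when all bounded $A_1$ are permitted.

### 4.2 Self-adjoint matrices

**Corollary 14.** *Let $\beta_n$ be the supremum of $\tau\lambda_1$ over all stable systems (1) on $\mathbb C^n$ with $A$ self-adjoint and $A_1$ arbitrary. Then $\beta_n\sim\log n$ as $n\to\infty$.*

*Proof.* Normalize the delay to $1$, and suppose that $\ell_1\ge0$. Inequality (6), with $m=n$ and the function (5), gives $e^{(1-2\delta)\ell_1}\le C_\delta ne^{\delta\ell_1}$. This proves the upper bound.

For the lower bound put $a=J=\lfloor n/10\rfloor$. Take one eigenvalue $\ell_1$ with $e^{(1+\delta)\ell_1}=c_\delta a^{1-\delta}$, then $8a$ distinct eigenvalues in $[-2a,-a]$, and then a sequence below $-2a$ decreasing rapidly to $-\infty$. Proposition 10 stabilizes this system using at most $9a\le n$ coordinates. Restrict to $n$ coordinates containing these, and let $n\to\infty$ and then $\delta\to0$. ∎

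## 5 Appendix

### 5.1 Proof of Lemma 7

Constants depend only on $p$ and $\eta$. Write $w=e^{-\sigma}$, and let $\langle\cdot\rangle_x$ denote the mean over one period of the line $\operatorname{Re}\sigma=x$. By (7),
$$\sum_k\log\Big(1+\frac t{\rho-\ell_k}\Big)\le\Omega(t):=\frac{\rho^{1-p}t^p}p.$$

**1. Mean values.** For $\operatorname{Re}s\ge\rho$ and $x>0$, Jensen's formula gives
$$V(s,x):=\langle\log|D(s,e^{-\sigma})|\rangle_x=\sum_{w:\,D(s,w)=0}\big(\log|1/w|-x\big)_+.$$
Put $V(x)=\sup_{\operatorname{Re}s\ge\rho}V(s,x)$. The function $V(\cdot,x)$ is subharmonic and vanishes for large $|s|$, so the supremum is attained on $\operatorname{Re}s=\rho$. The function $V(x)$ is bounded, non-increasing, and zero for large $x$. The sum above also shows that
$$V(x)>0\ \Longrightarrow\ V(x/2)\ge x/2.\tag{17}$$

Let $\tilde s$ be whichever of $s$ and $2\rho-\bar s$ has real part at least $\rho$. Then
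$$\langle\log|F(s,e^{-\sigma})|\rangle_x\le V(x)+\log|P(\tilde s)|\qquad(s\in\mathbb C).\tag{18}$$
For $\operatorname{Re}s\ge\rho$ this is the definition of $V$. For $\operatorname{Re}s<\rho$ it follows from the Phragmén–Lindelöf principle. Indeed, the left side is subharmonic and at most $O(|s|^p)$, while $\log|P(\tilde s)|$ is harmonic and non-negative.

Fix $s_0$ with $\operatorname{Re}s_0=\rho$, and let $h_j=h_j(\sigma)$ be the zeros of $F(\cdot,e^{-\sigma})$. For $t>0$ define
$$g_t(\sigma)=\frac1{2\pi}\int_0^{2\pi}\log\Big|\frac{F(s_0+te^{i\vartheta},e^{-\sigma})}{P(s_0)}\Big|\,d\vartheta,\qquad E_t(\sigma)=\sum_j\min\Big\{1,\frac t{|h_j-s_0|}\Big\}.$$
The genus zero factorization gives
$$\log\Big|\frac{F(s,e^{-\sigma})}{P(s_0)}\Big|-g_t(\sigma)=\sum_j\log\frac{|s-h_j|}{\max\{t,|h_j-s_0|\}}\le\frac{|s-s_0|}tE_t(\sigma).\tag{19}$$
The sub-mean value inequality and (18) give
$$0\le V(s_0,x)\le\langle g_t\rangle_x\le V(x)+\Omega(t).\tag{20}$$

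Let $n_t$ count the zeros with $|h_j-s_0|\le t$. Then $n_t\log L\le g_{Lt}-g_t$ for $L>1$, and $E_t=t\int_t^\infty n_yy^{-2}\,dy$. Since $p<1$, (20) implies
$$\langle E_t\rangle_x\le\frac{V(x)+C\Omega(Lt)}{\log L}.\tag{21}$$

The function $g_t$ is subharmonic and periodic in $\sigma$. Let $\nu_t=\Delta g_t/2\pi$, and let $\nu_t^{\circ}$ be its restriction to $0\le\operatorname{Im}\sigma<2\pi$. Put $T(x)=\int(\operatorname{Re}\sigma-x)_+\,d\nu_t^\circ$. By Jensen's formula in $w$, $T(x)$ equals $\langle g_t\rangle_x$ minus the value of $g_t$ at $w=0$. That value lies in $[0,\Omega(t)]$. Therefore
$$V(s_0,x)-\Omega(t)\le T(x)\le V(x)+\Omega(t).\tag{22}$$

**2. A local consequence of stability.** Let $t\ge100\rho$. Let $\mathcal D$ be a disc whose concentric double $2\mathcal D$ lies in $0<\operatorname{Re}\sigma<t/4$, and let $\bar E$ be the average of $E_t$ over $2\mathcal D$. We claim that
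$$\nu_t(\mathcal D)\le C\bar E+C(\bar E/t)^{1/2}\,\nu_t(2\mathcal D).\tag{23}$$
This is trivial unless $\bar E/t$ is small, so assume that it is. By periodicity we may suppose that the imaginary part of the centre is within $\pi$ of $\operatorname{Im}s_0$. Normalize area so that $2\mathcal D$ has measure $1$.

For integers $|k|\le t/20$ and $\sigma\in2\mathcal D$ we have $|\sigma+2\pi ik-s_0|\le t$. By stability, the functions
$$u_k(\sigma)=\log|F(\sigma+2\pi ik,e^{-\sigma})/P(s_0)|$$
are harmonic. By (19) they satisfy $u_k\le g_t+E_t$.

Let $Y_k$ be the set of $\sigma\in2\mathcal D$ for which some $h_j(\sigma)$ is within distance $1$ of $\sigma+2\pi ik$. Each $\sigma$ belongs to at most $n_{2t}\le2E_t(\sigma)$ of these sets. Moreover,
$$\sum_{k:\,\sigma\notin Y_k}|u_k(\sigma)-g_t(\sigma)|\le CtE_t(\sigma).$$
To see this, use the sum in (19). A zero with $|h_j-s_0|\ge2t$ contributes at most $2t/|h_j-s_0|$ for each $k$. Any other zero contributes in total at most $Ct+C\sum_{1\le q\le t}\log(2t/q)\le Ct$.

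Averaging over $k$ and $\sigma$, we find one $k$ for which
$$|Y_k|\le C\bar E/t,\qquad\int_{2\mathcal D\setminus Y_k}|u_k-g_t|\le C\bar E.\tag{24}$$

Let $G\ge0$ be the Green potential of $\nu_t$ in $2\mathcal D$, so that $\|G\|_{L^2}\le C\nu_t(2\mathcal D)$. The function $v=u_k-g_t-G$ is harmonic and satisfies $v\le E_t$. By the mean value property, $v\le C\bar E$ on $\frac74\mathcal D$. By (24), there is a point of $\mathcal D$ where $|v|\le C(\bar E+\nu_t(2\mathcal D))$. Harnack's inequality extends this bound to $\frac32\mathcal D$.

We now use (24) off $Y_k$, and the Cauchy–Schwarz inequality for $v+G$ on $Y_k$. This gives
$$\int_{\frac32\mathcal D}|u_k-g_t|\le C\bar E+C(\bar E/t)^{1/2}\,\nu_t(2\mathcal D).$$
Testing $\Delta(g_t-u_k)=2\pi\nu_t$ against a non-negative smooth cut-off, equal to $1$ on $\mathcal D$ and supported in $\frac32\mathcal D$, proves (23).

**3. An extremal line.** Put $q=1/(1-p)$ and
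$$\Psi(x)=x^{-\eta}+x^{-q},\qquad K=\sup_{x>0}V(x)/\Psi(x)<\infty.$$
We show that $K\le K_0\rho^{1+\eta}$ for a suitable constant $K_0$. Suppose otherwise.

Choose $x_0$ with $M:=V(x_0)\ge K\Psi(x_0)/2$, and choose $s_0$ on $\operatorname{Re}s=\rho$ with $V(s_0,x_0)=M$. Put $\Lambda=16^{1/\eta}$. The choice of $x_0$ and (17) give
$$V(x_0/4)\le CM,\qquad V(\Lambda x_0)\le M/8,\qquad x_0\le CM.\tag{25}$$
Let $d=\min\{1,x_0\}$. If $x_0\le1$, then $Md^q\ge K/2$. If $x_0>1$, then $M\ge Kx_0^{-\eta}/2\ge cKM^{-\eta}$. In either case $Md^q/\rho$ is as large as we wish when $K_0$ is large.

Take a large constant $L$ and put $t=LM/d$. Then
$$\Omega(Lt)\le CL^{2p}M\big(\rho/(Md^q)\big)^{1-p}.$$
Choosing $K_0$ large in terms of $L$, we may assume that $\Omega(Lt)\le M/L$ and $t\ge100\rho$. From (21), (22) and (25) we obtain
$$\langle E_t\rangle_x\le\frac{CM}{\log L}\quad(x\ge x_0/4),\qquad\nu_t^\circ\{\operatorname{Re}\sigma\ge x_0/2\}\le\frac{4T(x_0/4)}{x_0}\le\frac{CM}{x_0}.\tag{26}$$

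Consider the discs of radius $x_0/4$ centred in the strip $S=\{x_0\le\operatorname{Re}\sigma\le2\Lambda x_0\}$. Since $x_0\le CM$, Step 2 applies to all of them when $L$ is large. By (26), each has $\bar E\le CM/d$, so $\bar E/t\le C/L$. Integrate (23) over the centres in one period of $S$. Fubini's theorem and (26) give
$$x_0^2\,\nu_t^\circ(S)\le\frac{Cx_0M}{\log L}+\frac{Cx_0M}{\sqrt L}.$$

For $y\ge2\Lambda x_0$ we have $y-x_0\le2(y-\Lambda x_0)$. Using (22) and (25), we conclude that
$$M-\frac ML\le T(x_0)\le2T(\Lambda x_0)+2\Lambda x_0\,\nu_t^\circ(S)\le\frac M4+\frac{CM}{\log L}.$$
This is false for large $L$. Hence $K\le K_0\rho^{1+\eta}$.

**4. Conclusion.** It follows that $V(x)\le C\rho^{1+\eta}$ for $x\ge1$. In Step 1 take $s_0=t=\rho$ and $L=2$, and note that $P(\rho)=1$. Put $g(\omega)=g_\rho(x+i\omega)$ and $E(\omega)=E_\rho(x+i\omega)$. The required inequality is (19) with $s=\sigma=x+i\omega$, and the mean values are bounded by (20) and (21). ∎

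### 5.2 Proof of Lemma 12

Put $k(t)=\Gamma(1+\theta)e^{r|t|}|t|^{-\theta}$, so that $k=k_\infty$ on $(0,\infty)$. Choose $\varepsilon>0$ and $T>1$ with $(r+\varepsilon)T=r_\alpha$. Let $\kappa=\chi e^{\varepsilon|t|}k$, where $\chi\in C_c^\infty(\mathbb R)$ is real, even and equal to $1$ on $[-T,T]$. By dilation, $\kappa$ is positive definite on $(-T,T)$.

The difference $\kappa-\Gamma(1+\theta)e^{-|t|}|t|^{-\theta}$ has an integrable derivative, so its Fourier transform is $O(1/|\omega|)$. The Fourier transform of $e^{-|t|}|t|^{-\theta}$ is $2\Gamma(1-\theta)\operatorname{Re}(1+i\omega)^{\theta-1}$. It follows that $\hat\kappa(i\omega)>0$ outside a compact set.

Let $2\delta<T-1$, and put $\psi=\psi_0*\psi_0$, where $\psi_0$ is a smooth even probability density supported in $[-\delta/2,\delta/2]$. Then $\psi*\kappa$ is continuous and positive definite on $(-T+\delta,T-\delta)$. Theorem 2 gives a bounded positive definite extension $\kappa_1$, which we may take real and even. Define
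$$\kappa_2=\kappa-\psi*\psi*\kappa+\psi*\kappa_1.$$
The function $\kappa_2-\kappa$ vanishes on $[-1,1]$, and all its derivatives are bounded.

The Fourier transform of $\kappa_2$ is $(1-\hat\psi^2)\hat\kappa+\varsigma$, where $\varsigma$ is a finite positive measure. The negative part of the first term is supported in a fixed compact set and tends to zero uniformly as $\delta\to0$. On the other hand, $\psi*\kappa_1\ge\inf_{[-T,T]}\kappa>0$ on $[-1,1]$. Testing against $(1-|t|)_+$ gives
$$\int\frac{d\varsigma(y)}{1+y^2}\ge c,$$
uniformly in $\delta$.

Thus the Poisson integral of $\varsigma$ at height $\varepsilon$ is at least $c/(1+\omega^2)$, while that of the negative part is $o(1)/(1+\omega^2)$. For small $\delta$ the Fourier transform of $e^{-\varepsilon|t|}\kappa_2$ is therefore strictly positive. The restriction $\tilde k$ of $e^{-\varepsilon|t|}\kappa_2$ to $(0,\infty)$ equals $k$ on $(0,1]$, and the real part of its Laplace transform is continuous and positive on $i\mathbb R$.

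For $\Lambda>r+1$ put $v_\Lambda=\tilde k-(k-k_\Lambda)$. This function equals $k_\Lambda$ on $(0,1]$ and belongs to $\mathcal S_+$. Moreover,
$$\operatorname{Re}\hat v_\Lambda(i\omega)=\operatorname{Re}\hat{\tilde k}(i\omega)-\int_\Lambda^\infty\frac{y-r}{(y-r)^2+\omega^2}\,d(y^\theta).$$
Since $\theta<1$, the integral decreases to zero uniformly as $\Lambda\to\infty$. Integration by parts gives
$$\lim_{|\omega|\to\infty}\omega^2\operatorname{Re}\hat v_\Lambda(i\omega)=-k_\Lambda'(0)=\int_0^\Lambda(y-r)\,d(y^\theta),$$
which is positive for some $\Lambda=\Lambda_0>r+1$. By monotonicity in $\Lambda$, the required lower bound holds outside one compact set for all $\Lambda\ge\Lambda_0$. By uniform convergence it also holds on that set once $\Lambda$ is large. ∎
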